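# A Short Hardness Proof for Manipulating Structural Graph Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—Structural graph clustering (SCAN) forms clusters from the ϵ-neighborhoods of vertices. The maximum ϵ-neighborhood problem (MN) asks for at most $k$ edges whose insertion maximizes the ϵ-neighborhood of a target vertex. Li et al. stated that MN is NP-hard and, unless P=NP, cannot be approximated within any constant ratio above $1-1/e$. We prove both statements, with ϵ fixed to $1/2$, by a short reduction from Clique. The reduction adds two cliques to the input graph, and its analysis is the equality case of one inequality. For the improvement in ϵ-neighborhood size, which is the objective in the original proof, it rules out every positive ratio unless P=NP, and it uses only the NP-hardness of Clique. For the size itself, the same reduction and the known inapproximability of Clique rule out the ratio $n^{\delta-1}$ on $n$-vertex graphs for every fixed $0<\delta<1$, unless P=NP.**

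***Index Terms*—Structural graph clustering, Edge insertion, Clique, NP-hardness, Inapproximability**

## I. Introduction

Graph clustering groups the vertices of a network into densely connected parts. Structural graph clustering (SCAN) [2] does this by comparing the neighborhoods of adjacent vertices. This paper concerns the computational difficulty of influencing that comparison by inserting edges.

### A. Structural Graph Clustering

SCAN calls two vertices similar when the Cosine similarity of their neighborhoods is at least a threshold ϵ. The **ϵ-neighborhood** of a vertex consists of the vertex and its similar neighbors. Vertices with large ϵ-neighborhoods are the **cores**, from which clusters are grown. Enlarging the ϵ-neighborhood of a vertex can therefore change its role in the clustering.

### B. Motivations

Li et al. [1] introduced the **maximum ϵ-neighborhood problem** (MN) to measure how far this can be done with a given budget of edges. Their main theoretical result is that MN is NP-hard and, unless P=NP, has no polynomial-time approximation within $1-\frac1e+\eta$ for any $\eta>0$ [1, Theorems 1 and 2].

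Their proof reduces from maximum coverage, using a five-part graph with many copies of the set system. It needs similarity estimates for the different kinds of vertices, an exchange argument that puts an optimal solution into a standard form, and Feige's inapproximability theorem [3].

The exchange argument is needed because edges may be inserted anywhere in the graph. We avoid it by choosing the degrees so that a new vertex can only just reach the threshold ϵ. Gaining even one vertex then forces the form of the entire solution.

### C. Contributions

The contributions are as follows.

- *A short proof of NP-hardness* (Section III-A). For $\epsilon=1/2$, we show that it is NP-hard to decide whether the ϵ-neighborhood of the target can be enlarged at all within the budget.
- *Inapproximability from the same reduction* (Section III-B). It follows at once that, unless P=NP, the improvement in size cannot be approximated within any positive ratio. This gives [1, Theorem 2] for the objective used in its proof, without any probabilistically checkable proof (PCP) machinery.
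- *The second objective* (Section III-B). Li et al. also use the final size as the objective. For this version, the same reduction excludes every constant ratio, and even $n^{\delta-1}$ for fixed $0<\delta<1$, unless P=NP. Only here do we cite an inapproximability theorem, namely that for Clique [4].

For completeness, we also give a three-vertex example, with $\epsilon=1$, for the non-submodularity and non-monotonicity shown in [1, Theorem 3].

### D. Related Work

**Hardness of Edge Insertion.** The only earlier hardness argument for MN that we know of is that of [1]. Coverage reductions of a similar kind appear for $k$-core maximization [5] and betweenness improvement [6]. Closest to our approach is the reduction of Hung et al. [7] for minimizing a local clustering coefficient. They add a target vertex to a graph, let its new neighbors encode an independent set, and exclude every ratio by separating a zero optimum from a positive one. We follow this general pattern, with a different gadget to handle the Cosine threshold and unrestricted insertions. Dey and Medya [8] study the complexity of lowering similarities by deleting edges.

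**Structural Graph Clustering.** The degree-ratio bound (1) below is a standard pruning rule in fast SCAN algorithms such as pSCAN [9]. Padding a graph to equalize degrees is also a standard device. Our proof combines the two so that the bound must be attained with equality.

## II. Preliminary

Section II-A fixes the notation, which follows [1], and Section II-B states the problem.

### A. Structural Graph Clustering

All graphs are simple and undirected. Let $G(V,E)$ have $n$ vertices.

**Definition 1** (Neighborhood). The neighborhood $N_G[u]$ consists of $u$ and all vertices adjacent to $u$. The degree of $u$ is $d_G[u]=|N_G[u]|$, so it counts $u$ itself.

**Definition 2** (Similarity). For $u,v\in V$,
$$\sigma_G(u,v)=\frac{|N_G[u]\cap N_G[v]|}{\sqrt{d_G[u]\,d_G[v]}}.$$

**Definition 3** (ϵ-Neighborhood). For $0<\epsilon\le1$, let $N^\epsilon_G[u]=\{v\in N_G[u]\mid\sigma_G(u,v)\ge\epsilon\}$. This set always contains $u$.

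The numerator in Definition 2 is at most $d_G[u]$. Hence
$$\sigma_G(u,v)^2\le\frac{d_G[u]}{d_G[v]},\quad\text{with equality if and only if } N_G[u]\subseteq N_G[v].\tag{1}$$

### B. Problem Formulation

The MN problem is the following.

- **Input**: a graph $G$, a threshold ϵ, a budget $k$, and a target vertex $t$.
- **Output**: a set of at most $k$ non-edges of $G$ whose insertion gives a graph $G'$ with $|N^\epsilon_{G'}[t]|$ as large as possible.

We call any set of at most $k$ non-edges a **solution**. Its **size** is $|N^\epsilon_{G'}[t]|$, and its **improvement** is $\Delta[t]=|N^\epsilon_{G'}[t]|-|N^\epsilon_G[t]|$. An algorithm has **ratio** ρ for one of these objectives if it always returns a solution whose value is at least ρ times the optimum.

**Remark.** The two objectives have the same optimal solutions, and [1] uses them interchangeably. Their approximation ratios can differ, so we treat both.

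## III. Theoretical Results

Section III-A gives the reduction and proves NP-hardness. Section III-B derives the remaining results.

### A. NP-Hardness

**Theorem 1.** *The MN problem is NP-hard. More precisely, for $\epsilon=1/2$ it is NP-hard to decide whether some solution has $\Delta[t]>0$.*

We reduce from the Clique problem, which is NP-hard [10].

- **Input**: a graph $H$ with $h$ vertices, and an integer $s$ with $1\le s\le h$.
- **Question**: does $H$ have a clique of $s$ vertices?

Set $\epsilon=1/2$, $k=8h$, and $a=k+s$. The graph $G$ consists of $H$ and two new cliques:

- a clique $T$ of $s$ vertices, one of which is the target $t$. Every vertex of $T\setminus\{t\}$ is joined to every vertex of $H$.
- a clique $Z=\{z_1,\dots,z_{4a}\}$. Each vertex $v$ of $H$ is joined to the first $4a-s-d_H[v]$ vertices of $Z$. This number lies between $k$ and $4a$.

Thus $N_G[t]=T$, every vertex of $H$ is adjacent to $z_1,\dots,z_k$, and
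$$d_G[v]=4a-1\ \text{ for } v\in V(H),\qquad d_G[z]\ge4a\ \text{ for } z\in Z.\tag{2}$$

**Lemma 1.** *The instance above has the following properties.*

*(a) For each clique $C$ of $H$, some solution has $C\cup\{t\}\subseteq N^\epsilon_{G'}[t]$.*

*(b) For each solution, $N^\epsilon_{G'}[t]\setminus\{t\}$ is a subset of $T\setminus\{t\}$ or a clique of $H$.*

*Proof.* *Clique ⇒ solution to MN.* Join $t$ to the vertices of $C$ and to $z_1,\dots,z_{k-|C|}$. Then $d_{G'}[t]=a$, and each $v\in C$ has $N_{G'}[t]\subseteq N_{G'}[v]$ and $d_{G'}[v]=4a$. By (1), $\sigma_{G'}(t,v)=1/2$. This proves (a).

*Solution to MN ⇒ clique.* Suppose that $N^\epsilon_{G'}[t]\not\subseteq T$, and take any $v\in N^\epsilon_{G'}[t]\setminus T$. The edge $(t,v)$ was inserted, so $d_{G'}[v]\ge4a$ by (2). The budget gives $d_{G'}[t]\le s+k=a$. By (1),
$$\frac14\le\sigma_{G'}(t,v)^2\le\frac{d_{G'}[t]}{d_{G'}[v]}\le\frac{a}{4a}=\frac14.$$
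Equality holds throughout, and so:

1. $d_{G'}[v]=4a$, which by (2) means that $v\in V(H)$;
2. $d_{G'}[t]=a$, which means that every inserted edge is incident to $t$;
3. $N_{G'}[t]\subseteq N_{G'}[v]$.

By item 2, no $u\in T\setminus\{t\}$ gains an edge. Hence (1) gives $\sigma_{G'}(u,t)^2\le(s+h)/a\le 2h/a<1/4$, and $u\notin N^\epsilon_{G'}[t]$.

Items 1 and 3 therefore apply to every vertex of $N^\epsilon_{G'}[t]\setminus\{t\}$. These vertices lie in $H$ and are pairwise adjacent in $G'$. By item 2, they are pairwise adjacent in $H$. This proves (b). □

*Proof of Theorem 1.* We may assume that $s\ge h/2$: adding $h$ vertices adjacent to all others, and increasing $s$ by $h$, does not change the answer. For $u\in T\setminus\{t\}$ we have $N_G[t]\subseteq N_G[u]$, so (1) gives $\sigma_G(t,u)^2=s/(s+h)\ge1/3$. Thus $N^\epsilon_G[t]=T$.

A solution therefore has $\Delta[t]>0$ exactly when $N^\epsilon_{G'}[t]\setminus\{t\}$ has at least $s$ vertices. Since $|T\setminus\{t\}|=s-1$, Lemma 1 shows that such a solution exists if and only if $H$ has a clique of $s$ vertices. The graph $G$ has $33h+5s\le38h$ vertices and can be built in polynomial time. □

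### B. APX-Hardness and Beyond

Each part of the next theorem excludes the ratio $1-\frac1e+\eta$ of [1, Theorem 2] for the corresponding objective.

**Theorem 2.** *Unless P=NP, the following hold for MN, even when $\epsilon=1/2$.*

*(a) No polynomial-time algorithm approximates the improvement $\Delta[t]$ within any positive ratio.*

*(b) For every fixed $0<\delta<1$, no polynomial-time algorithm approximates the size $|N^\epsilon_{G'}[t]|$ within the ratio $n^{\delta-1}$. The same holds for every positive constant ratio.*

*Proof.* *Improvement.* An algorithm with a positive ratio returns a solution with $\Delta[t]>0$ exactly when one exists. It would therefore decide the NP-hard question in Theorem 1.

*Size.* We use the following theorem of Zuckerman [4], which derandomizes a result of Håstad [11]: for every fixed $\gamma>0$, it is NP-hard to approximate the maximum clique size $\omega(H)$ of an $h$-vertex graph within a factor $h^{1-\gamma}$.

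Apply the construction with $s=1$, so that $T=\{t\}$. By Lemma 1, the optimal size is $\omega(H)+1$, and every solution yields a possibly empty clique $C=N^\epsilon_{G'}[t]\setminus\{t\}$ of $H$. If $C$ is empty, use a single vertex instead. An algorithm with ratio ρ then finds a clique of size
$$\max\{1,|C|\}\ge\frac{|C|+1}{2}\ge\frac{\rho}{2}\,\omega(H).$$
Since $n\le38h$, we have $2/\rho\le h^{1-\delta/2}$ for all large $h$, whether ρ is $n^{\delta-1}$ or a constant. Smaller graphs can be solved by exhaustive search. Zuckerman's theorem now gives P=NP. □

**Remark.** The exponent in part (b) is optimal, because inserting no edges already achieves the ratio $1/n$.

**Remark.** The proof of [1, Theorem 2] turns a ratio γ for MN into the ratio $\gamma+2(\gamma-1)k/\mathrm{OPT(MC)}$ for maximum coverage. This is smaller than γ when $\gamma<1$, so the last step of that proof, as printed, needs a further argument. The proof above does not depend on it.

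We finish with a small example for [1, Theorem 3]. Write $\Delta_S[t]$ for the improvement obtained by inserting the edge set $S$.

**Theorem 3.** *The function $S\mapsto\Delta_S[t]$ is in general neither submodular nor monotonic. Both properties fail on a three-vertex graph with $\epsilon=1$.*

*Proof.* Let $G$ consist of three isolated vertices $t,x,y$. With $\epsilon=1$, a vertex belongs to $N^\epsilon_{G'}[t]$ exactly when it has the same neighborhood as $t$. For $A=\{(t,x),(x,y)\}$ and $B=\{(t,x),(t,y)\}$, this gives
$$\Delta_A[t]=\Delta_B[t]=0,\qquad\Delta_{A\cap B}[t]=1,\qquad\Delta_{A\cup B}[t]=2.$$

*Non-Submodular.* We have $\Delta_A[t]+\Delta_B[t]<\Delta_{A\cup B}[t]+\Delta_{A\cap B}[t]$.

*Non-Monotonic.* We have $A\cap B\subseteq A$, but $\Delta_{A\cap B}[t]>\Delta_A[t]$. □

## IV. Conclusion

One reduction from Clique, with $\epsilon=1/2$, proves that MN is NP-hard and, unless P=NP, hard to approximate under both of its objectives. The degrees are chosen so that a new ϵ-neighbor must attain the degree-ratio bound with equality, which forces the new ϵ-neighbors to form a clique. For the improvement objective, the only external fact used is the NP-hardness of Clique. For the size objective, the known inapproximability of Clique carries over directly.
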